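# SHARP SMOOTHNESS THRESHOLDS FOR THE LINEARLY CONSTRAINED LAGRANGIAN METHOD

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The linearly constrained Lagrangian method uses only first derivatives, yet its local convergence theory requires them to be at least Lipschitzian. We determine how much smoothness is needed at solutions with a unique Lagrange multiplier and quadratic growth, for bounded penalty parameters. Let the derivatives of the objective function and of the constraints have concave moduli of continuity $\omega$ and $\sigma\le\omega$, respectively. When the subproblems are minimized over small balls of a fixed radius, the method converges locally on all such problems if and only if $\omega(t)\sigma(t)=o(t)$. When arbitrary nearby stationary points of the subproblems are accepted, and the multiplier is also assumed noncritical, the criterion is $\omega(t\sigma(t))=o(t)$. For Hölder exponents $\alpha\le\beta$ meeting these criteria, the exact worst-case orders of convergence are $(1+\beta)/(2-\alpha)$ and $\alpha(1+\beta)$, respectively. For $\alpha=\beta$, the two thresholds are $1/2$ and $(\sqrt5-1)/2$.

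**Key words:** linearly constrained Lagrangian method, Hölder continuity, modulus of continuity, quadratic growth, noncritical multiplier, order of convergence.

**AMS subject classifications.** 49M15, 65K05, 90C30.

## 1 Introduction

In this paper we find the least smoothness of the problem data that guarantees local convergence of the linearly constrained Lagrangian (LCL) method to solutions with a unique multiplier and quadratic growth. Lipschitz continuity of the derivatives turns out to be unnecessary, while their continuity is not enough. The borderline depends on which solutions of the subproblems are accepted.

The LCL method goes back to [14] and underlies the solver MINOS [13]; see also [5]. For twice differentiable data, superlinear convergence was proved in [9] under uniqueness of the multiplier and the second-order sufficient condition (SOSC). Izmailov and Kurennoy [6] pointed out that twice differentiability is an unnatural requirement for a method that never uses second derivatives. They proved quadratic convergence for problems with Lipschitzian derivatives, with SOSC stated through generalized Hessians [6, Theorem 3.3]; see also [7]. As far as we know, no local convergence result for this method assumes less smoothness. But the method does not use Lipschitz constants either, and this raises the question studied here. Non-Lipschitzian derivatives arise, for instance, from power laws $q|q|^\beta$ with $\beta<1$, such as the Hazen–Williams law for pipe flow.

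Consider the problem

$$\text{minimize } f(x)\quad\text{subject to } h(x)=0,\ x\in P, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^l$, and $P$ is a convex polyhedron (traditionally, $P=\mathbb R^n_+$). Let $L(x,\lambda)=f(x)+\langle\lambda,h(x)\rangle$. Given $(\tilde x,\tilde\lambda)$ and a penalty parameter $c\ge0$, the LCL subproblem is

$$\text{minimize } L(x,\tilde\lambda)+\frac c2\|h(x)\|^2\quad\text{subject to } h(\tilde x)+h'(\tilde x)(x-\tilde x)=0,\ x\in P. \tag{1.2}$$

A *step* leads from $(\tilde x,\tilde\lambda)$ to any $(x,\lambda)$ such that $x$ is feasible in (1.2) and

$$0\in\frac{\partial L}{\partial x}(x,\tilde\lambda)+c(h'(x))^{\mathrm T}h(x)+(h'(\tilde x))^{\mathrm T}(\lambda-\tilde\lambda)+N_P(x). \tag{1.3}$$

An *LCL sequence* $\{(x^k,\lambda^k)\}$ consists of successive steps with parameters $c_k$. For a fixed $\delta>0$, we call it *localized* if $\|x^{k+1}-x^k\|\le\delta$ for all $k$. We call it *minimizing* if each $x^{k+1}$ is a global solution of the subproblem with the additional constraint $x\in B(x^k,\delta)$. Throughout, $\{c_k\}$ is bounded and the subproblems are solved exactly.

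Let $\omega,\sigma:\mathbb R_+\to\mathbb R_+$ be continuous, strictly increasing, concave functions vanishing at $0$, with $\sigma\le\omega$ on $[0,1]$. Problem (1.1) is *of class $(\omega,\sigma)$* at $\bar x$ if, for some $C>0$ and all $x,y$ near $\bar x$,

$$\|f'(x)-f'(y)\|\le C\omega(\|x-y\|),\qquad \|h'(x)-h'(y)\|\le C\sigma(\|x-y\|).$$

Every problem with continuously differentiable data belongs to some such class. The *Hölder case* is $\omega(t)=t^\alpha$, $\sigma(t)=t^\beta$, with $0<\alpha\le\beta\le1$.

The table summarizes our results. Each criterion is necessary and sufficient for local convergence on all problems of class $(\omega,\sigma)$ that satisfy the listed assumptions. Each order is exact in the worst case when the criterion holds.

| Sequences | Assumptions | Criterion as $t\to0+$ | Order in the Hölder case | Criterion for $\alpha=\beta$ |
|---|---|---|---|---|
| minimizing | unique multiplier, quadratic growth | $\omega(t)\sigma(t)=o(t)$ | $(1+\beta)/(2-\alpha)$ | $\alpha>1/2$ |
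| all localized | unique noncritical multiplier, quadratic growth | $\omega(t\sigma(t))=o(t)$ | $\alpha(1+\beta)$ | $\alpha>(\sqrt5-1)/2$ |

In the Hölder case, no other rule for selecting nearby stationary points of the subproblems can improve the first row. For $\alpha=\beta=1$, the second row contains [6, Theorem 3.3], while the first gives quadratic convergence of minimizing sequences without SOSC or noncriticality.

The frameworks of [1, 6] do not yield these results, because they require Lipschitzian stability of primal-dual solutions. This fails even for minimizing $|x|^{1+\alpha}$ subject to $x=b$, where the multiplier has size $|b|^\alpha$. Newtonian methods have been studied under Hölder-type assumptions in, e.g., [3, 11, 12]. There, Hölder continuity concerns the derivative of the mapping being linearized, which for optimality systems means second derivatives of the data. In our setting this mapping need not even be Lipschitzian.

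We use two established ideas. Comparing a perturbed minimizer with a nearby feasible point under quadratic growth is standard in sensitivity theory [2, Section 4.4]. Treating stability and solvability of subproblems separately comes from [1, 6].

Section 2 contains the estimates common to both rows of the table. Section 3 proves the first row, and Section 4 the second. Auxiliary facts are collected in the Appendix.

Our notation is as follows. Norms are Euclidean, $B(x,\delta)$ is a closed ball, $N_P(x)$ is the normal cone (empty for $x\notin P$), and $K^\circ$ is the polar of a cone $K$. We write $[s]^\alpha=|s|^\alpha\operatorname{sgn}s$. In convergence proofs, constants denoted by $C$ or hidden in $O(\cdot)$ depend only on the problem and on the bound for the penalty parameters. We freely use the following consequences of concavity, valid for $\sigma$ as well:

$$\theta\omega(t)\le\omega(\theta t)\ \ (0\le\theta\le1),\qquad \omega(\theta t)\le\theta\omega(t)\ \ (\theta\ge1),\qquad t=O(\omega(t))\ \ (t\to0+).$$

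## 2 Solutions with unique multipliers

Our basic assumption is the following.

**(A)** Problem (1.1) is of class $(\omega,\sigma)$ at a feasible point $\bar x$, and there is exactly one $\bar\lambda$ such that $0\in\frac{\partial L}{\partial x}(\bar x,\bar\lambda)+N_P(\bar x)$.

For $P=\mathbb R^n_+$, this uniqueness is the strict Mangasarian–Fromovitz constraint qualification [10]. Set

$$A=h'(\bar x),\qquad \ell=L(\cdot,\bar\lambda),\qquad \bar v=-\ell'(\bar x).$$

Since $\sigma\le\omega$, the derivative $\ell'$ has modulus of continuity $O(\omega)$ near $\bar x$.

The *quadratic growth condition* means that for some $\gamma>0$

$$f(x)\ge f(\bar x)+\gamma\|x-\bar x\|^2\quad\text{for all feasible } x \text{ near } \bar x. \tag{2.1}$$

We call $\bar\lambda$ *noncritical* if for some $\gamma>0$

$$\operatorname{dist}\big(0,\ \ell'(x)+\operatorname{im}A^{\mathrm T}+N_P(x)\big)\ge\gamma\|x-\bar x\|\quad\text{for all } x\in P\cap(\bar x+\ker A)\text{ near }\bar x. \tag{2.2}$$

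The analysis is local. In all proofs we therefore take $\bar x=0$ and replace $P$ by its tangent cone at $\bar x$. Then $P$ is a polyhedral cone, $\bar v\in P^\circ$, and we put $K=P\cap\bar v^\perp$.

**Remark 2.1** For Lipschitzian derivatives, noncriticality is defined in [6, 8] as the absence of $\xi\in\ker A\setminus\{0\}$ and $\eta$ such that $-d-A^{\mathrm T}\eta\in N_K(\xi)$, where $d$ is a limit point of $(\ell'(t\xi)-\ell'(0))/t$ as $t\to0+$. Under (A), this is equivalent to (2.2). To see this, recall the reduction lemma [4, Lemma 2E.4]: for small $x$ and $\zeta$, one has $\bar v+\zeta\in N_P(x)$ if and only if $\zeta\in N_K(x)$.

If such $\xi$, $\eta$, $d$ exist, the lemma shows that (2.2) fails along points $t_k\xi$. Conversely, if (2.2) fails, there are $\eta^k$ and $x^k\in\ker A$, with $t_k=\|x^k\|\to0+$, such that

$$\bar v+\zeta^k\in N_P(x^k),\qquad \zeta^k=\ell'(0)-\ell'(x^k)-A^{\mathrm T}\eta^k+o(t_k).$$

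Lemma 5.1(b) gives $\eta^k=O(t_k)$, so $\zeta^k\in N_K(x^k)$ for large $k$. Dividing by $t_k$ and passing to a subsequence produces $\xi$, $\eta$, $d$.

The next proposition shows that primal and dual errors should be measured on different scales.

**Proposition 2.1** *Let (A) hold and let $\bar c\ge0$.*

*Then there exists $M>0$ such that every step from $(\tilde x,\tilde\lambda)$ to $(x,\lambda)$, with $c\in[0,\bar c]$ and with $\tilde x$, $x$ close enough to $\bar x$, satisfies*

$$\|\lambda-\bar\lambda\|\le\frac M2\Big(\omega(\|x-\bar x\|)+\|\tilde\lambda-\bar\lambda\|\,\sigma(\|x-\tilde x\|)\Big). \tag{2.3}$$

*Furthermore, for $\lambda$ near $\bar\lambda$ define*

$$\rho(x,\lambda)=\max\big\{\|x-\bar x\|,\ \omega^{-1}(\|\lambda-\bar\lambda\|/M)\big\}.$$

*If $e=\rho(\tilde x,\tilde\lambda)$ is small enough and the step satisfies $\|x-\bar x\|\le e$, then*

$$\rho(x,\lambda)\le\max\{\|x-\bar x\|,\ 2Me\sigma(e)\}. \tag{2.4}$$

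**Proof.** Put $\tilde A=h'(\tilde x)$. Inclusion (1.3) can be written as

$$0\in\ell'(x)+q+\tilde A^{\mathrm T}(\lambda-\bar\lambda)+N_P(x),\qquad q=(h'(x)-\tilde A)^{\mathrm T}(\tilde\lambda-\bar\lambda)+c(h'(x))^{\mathrm T}h(x). \tag{2.5}$$

Apply Lemma 5.1(b) with $w=\ell'(0)-\ell'(x)-q$. Since $\|h(x)\|=O(\|x\|)=O(\omega(\|x\|))$, we obtain (2.3).

If $\|x\|\le e$ and $2M\sigma(e)\le1$, then

$$\|\tilde\lambda-\bar\lambda\|\,\sigma(\|x-\tilde x\|)\le2M\sigma(e)\omega(e)\le\omega(2Me\sigma(e)).$$

Together with (2.3), this gives (2.4). ∎

We write $\rho_k=\rho(x^k,\lambda^k)$. For $\omega(t)=t$, this is a norm of the primal-dual error. In the Hölder case, an estimate $\rho_{k+1}=O(\rho_k^\nu)$ with $\nu>1$ and $\rho_k\to0$ implies that $\{(x^k,\lambda^k)\}$ converges with R-order at least $\nu$.

In the convergence proofs we use the abbreviations

$$e=\rho(\tilde x,\tilde\lambda),\qquad \pi=e\sigma(e),\qquad r=\|x\|,\qquad R=r+e.$$

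If $x$ is feasible in (1.2), then $h(x)=h(x)-h(\tilde x)-\tilde A(x-\tilde x)$. Also, $h(x)-Ax=O(r\sigma(r))$. Hence, for small $R$,

$$\|h(x)\|=O(R\sigma(R)),\qquad \|Ax\|=O(R\sigma(R)). \tag{2.6}$$

The following family of problems will show that both criteria are necessary.

**Example 2.1** Fix $c\ge0$ and positive numbers $a_j$, $j\ge1$, such that $a_1\le1$, $\omega(a_1)\le1$ and $a_{j+1}\le a_j/10$. Set $\tau_j=a_j\sigma(a_j)\le a_j$. Take a smooth $\psi:\mathbb R\to[0,1]$ supported in $[1/2,4]$ and equal to $1$ on $[1,2]$, and let

$$\varphi(s)=\sum_j\tau_j\psi(s/a_j).$$

By Lemma 5.3, $\varphi'$ has modulus $O(\sigma)$. Let $G:\mathbb R^2\to\mathbb R$ be any function whose derivative has modulus $O(\omega)$, and such that $G(s,t)=0$ whenever $s\le0$ or $t=0$. For $x=(s,t_1,t_2)\in P=\mathbb R^3$, define

$$h(x)=(t_1-\varphi(s),\ t_2-\varphi(-s)),\qquad f(x)=\frac{s^2}2-G(-s,t_1)-G(s,t_2)-\frac c2\|h(x)\|^2 .$$

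This problem is of class $(\omega,\sigma)$ at $\bar x=0$. The matrix $A$ has full row rank, and $\bar\lambda=0$, so (A) holds. On the feasible set $f=s^2/2$, which gives (2.1). The kernel of $A$ is the $s$-axis, on which $\partial f/\partial s=s+o(s)$. This gives (2.2).

Consider a step with parameter $c$ from a point with $\tilde s\in[a_j,2a_j]$ and $\tilde\lambda_1=0$. The linearized constraints are $t_1=\tau_j$, $t_2=0$. In the variable $z=-s$, the subproblem consists of minimizing

$$\Psi(z)=\frac{z^2}2-G(z,\tau_j)-\tilde\lambda_2\varphi(z). \tag{2.7}$$

By (1.3), a stationary point $z>0$ of $\Psi$ gives

$$x=(-z,\tau_j,0),\qquad \lambda=\Big(\frac{\partial G}{\partial t}(z,\tau_j),\ 0\Big). \tag{2.8}$$

The problem and the method are invariant under the reflection

$$(s,t_1,t_2,\lambda_1,\lambda_2)\mapsto(-s,t_2,t_1,\lambda_2,\lambda_1).$$

All our counterexamples have $P=\mathbb R^n$. Translating the solution into the interior of $\mathbb R^n_+$ puts them in the traditional format.

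## 3 Solutions with quadratic growth

We first extend quadratic growth to infeasible points. The resulting estimate takes the place of the Finsler–Debreu-type result [6, Lemma 5.2].

**Proposition 3.1** *Let (A) and (2.1) hold.*

*Then for all $x\in P$ close enough to $\bar x$*

$$\ell(x)-\ell(\bar x)\ge\gamma\|x-\bar x\|^2-C\omega(\|x-\bar x\|)\,\|h(x)\|.$$

**Proof.** By Lemma 5.1(c), there exists $\xi\in K$ with $h(x+\xi)=0$ and $\|\xi\|=O(\|h(x)\|)=O(\|x\|)$. Since $P$ is a convex cone, $x+\xi$ is feasible. Therefore

$$\ell(x+\xi)-\ell(0)\ge\gamma\|x\|^2-2\gamma\|x\|\|\xi\|.$$

On the other hand, $\langle\ell'(0),\xi\rangle=0$, so

$$\ell(x+\xi)-\ell(x)=\int_0^1\langle\ell'(x+\theta\xi)-\ell'(0),\xi\rangle\,d\theta=O(\omega(\|x\|)\|\xi\|).$$

Subtracting these relations proves the claim. ∎

**Theorem 3.1** *Let (A) and the quadratic growth condition (2.1) hold, let $\bar c\ge0$, and assume that*

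$$\omega(t)\sigma(t)=o(t)\quad\text{as } t\to0+. \tag{3.1}$$

*Then for any $\delta>0$ small enough, any starting point close enough to $(\bar x,\bar\lambda)$, and any $\{c_k\}\subset[0,\bar c]$, there exists a minimizing LCL sequence. Every such sequence converges to $(\bar x,\bar\lambda)$, and*

$$\rho_{k+1}^2\le C\omega(\rho_{k+1})\,\rho_k\sigma(\rho_k),\qquad \rho_{k+1}=o(\rho_k). \tag{3.2}$$

*In the Hölder case, (3.1) means that $\alpha+\beta>1$, and then $\rho_{k+1}=O\big(\rho_k^{(1+\beta)/(2-\alpha)}\big)$.*

**Proof.** Consider subproblem (1.2) with $e\le\delta/3$. The constants below do not depend on $\delta$, which we reduce finitely many times.

We have $\tilde A\tilde x-h(\tilde x)=O(\pi)$. By Lemma 5.1(a), there is a point $p\in K$ feasible in (1.2), with $\|p\|=O(\pi)$. For small $\delta$ we get $\|p\|\le e$, so $p\in B(\tilde x,\delta)$. Hence the subproblem restricted to this ball has a global solution. Let $x$ be any such solution, and note that $R\le2\delta$.

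Comparing the objective values at $x$ and $p$ gives

$$\ell(x)-\ell(0)\le\ell(p)-\ell(0)+\frac c2\|h(p)\|^2+M\omega(e)\|h(x)-h(p)\|.$$

Since $\langle\ell'(0),p\rangle=0$, we have $\ell(p)-\ell(0)=O(\pi\omega(\pi))$. Also, $\|h(p)\|^2=O(\pi^2)=O(\pi\omega(\pi))$. Finally, $\tilde A(x-p)=0$, so

$$h(x)-h(p)=\int_0^1\big(h'(p+\theta(x-p))-\tilde A\big)(x-p)\,d\theta=O(\sigma(R)(r+\pi)).$$

Combining these estimates with Proposition 3.1 and (2.6), we obtain

$$r^2\le C\big(\omega(r)R\sigma(R)+\pi\omega(\pi)+\omega(e)\sigma(R)(r+\pi)\big). \tag{3.3}$$

Suppose that $r>e$. Then $R\le2r$ and $\pi\le r\sigma(r)\le r$, so (3.3) yields $r\le C\omega(r)\sigma(r)$. For small $\delta$ this contradicts (3.1). Thus $r\le e$, and $\|x-\tilde x\|\le2e<\delta$.

It follows that $x$ is a local solution of (1.2). The constraints of (1.2) are linear, so there exists $\lambda$ satisfying (1.3). Take any such $\lambda$.

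We next show that

$$r^2\le C\omega(r)\pi. \tag{3.4}$$

If $r\le\pi$, this follows from $r=O(\omega(r))$. If $\pi<r\le e$, then $R\sigma(R)\le4\pi$, $\omega(\pi)\le\omega(r)$, and

$$\omega(e)\sigma(R)(r+\pi)\le4\sigma(e)\,r\omega(e)\le4\sigma(e)\,e\omega(r)=4\pi\omega(r).$$

In this case (3.4) follows from (3.3).

Let $\rho_+=\rho(x,\lambda)$. By (2.4), either $\rho_+=r$ or $\rho_+\le2M\pi$. In both cases $\rho_+\le e$ for small $\delta$, and

$$\rho_+^2\le C\omega(\rho_+)\pi\le Ce\,\omega(e)\sigma(e)=o(e^2).$$

In particular, $\rho_+\le e/2$ for small $\delta$. All the assertions follow by induction, starting from $\rho_0\le\delta/3$. ∎

**Remark 3.1** For $\sigma(t)=t$, condition (3.1) holds with every $\omega$. Thus, if $h'$ is Lipschitzian, Theorem 3.1 requires only continuous differentiability of $f$. If $f'$ is Lipschitzian as well, the convergence is quadratic. Even in that case (2.1) does not make $\bar x$ an isolated stationary point, as the function $x^2(2+\sin(10\ln|x|))$ shows.

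Condition (3.1) cannot be weakened.

**Theorem 3.2** *Suppose that (3.1) fails, and let $c\ge0$.*

*Then there exists a problem satisfying (A), (2.1) and (2.2) with the following property. For every $\delta>0$ there are starting points arbitrarily close to $(\bar x,\bar\lambda)$ for which minimizing LCL sequences with $c_k\equiv c$ exist, and none of them converges.*

**Proof.** There exists $\Gamma>0$ such that $\Gamma\omega(a)\sigma(a)\ge5a$ for some arbitrarily small numbers $a>0$. Choose the $a_j$ in Example 2.1 among these numbers, decreasing so fast that

$$\omega(a_{j+1})\le\omega(a_j)/2,\qquad \Gamma(\tau_{j+1}+\omega(a_{j+1}))\le a_j^2/8. \tag{3.5}$$

Take smooth compactly supported functions $\chi,\chi_0:\mathbb R\to[0,1]$ such that $\chi$ is supported in $[1,2]$, $\max\chi=1$, and $\chi_0=1$ on $[-1,1]$. By Lemma 5.3, the function

$$G(s,t)=\Gamma t\sum_j\omega(a_j)\chi(s/a_j)\chi_0(t/a_j)$$

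is admissible in Example 2.1. Let $S_j^+$ be the set of primal-dual points with

$$s\in[a_j,2a_j],\qquad t_1,t_2\in[0,\tau_j],\qquad \lambda_1=0,\qquad 0\le\lambda_2\le\Gamma\omega(a_j),$$

and let $S_j^-$ be its reflection.

Take $(\tilde x,\tilde\lambda)\in S_j^+$ and put $D=\Gamma\tau_j\omega(a_j)\ge5a_j^2$. At a point $z$ where $\chi(z/a_j)=1$, the function (2.7) satisfies

$$\Psi(z)\le2a_j^2-D-\tilde\lambda_2\tau_j<-D/2-\tilde\lambda_2\tau_j .$$

If $z\le4a_j$ and $z\notin[a_j,2a_j]$, then $\varphi(z)\le\tau_j$ and $G(z,\tau_j)\le\Gamma\tau_j\omega(a_{j+1})\le D/2$. Hence $\Psi(z)\ge-D/2-\tilde\lambda_2\tau_j$.

If $z>4a_j$, then either $\Psi(z)=z^2/2$, or $z\in[a_i/2,4a_i]$ for some $i<j$. In the latter case, since $\omega(a_i)\le1$ and $\tau_i\le1$, (3.5) gives

$$\Psi(z)\ge a_i^2/8-\Gamma\tau_j-\Gamma\omega(a_j)\ge0 .$$

Thus $\Psi$ attains its global minimum, and does so only in $[a_j,2a_j]$. By (2.8), each global minimizer gives a point of $S_j^-$, with $\|x-\tilde x\|\le6a_j$. If $6a_j<\delta$, these are therefore exactly the minimizing steps.

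By symmetry, every minimizing sequence starting in $S_j^+$ alternates between the disjoint compact sets $S_j^+$ and $S_j^-$. These sets shrink to $(\bar x,\bar\lambda)$ as $j\to\infty$. ∎

One might hope to do better by selecting other stationary points of the subproblems. In the Hölder case this is impossible, as regards both the threshold and the order.

**Theorem 3.3** *Consider the Hölder case with $\alpha<1$, and let $\nu=(1+\beta)/(2-\alpha)$.*

*Then there exists a problem in the variables $x=(s,t)\in\mathbb R^2$, satisfying (A), (2.1) and (2.2) at $\bar x=0$, $\bar\lambda=0$, with the following property. For every $\bar c>0$ there exist $\varepsilon\in(0,1)$ and an open set $S$, whose closure contains $(\bar x,\bar\lambda)$, such that every LCL sequence starting in $S$, with $\{c_k\}\subset[0,\bar c]$ and $\{x^k\}\subset B(0,\varepsilon)$, satisfies*

$$|s_{k+1}|\ge\min\{|s_k|,\,|s_k|^\nu\}>0\quad\text{for all } k. \tag{3.6}$$

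*Hence no such sequence converges to the solution if $\alpha+\beta\le1$, and none converges to it with R-order above $\nu$ if $\alpha+\beta>1$.*

**Proof.** Define

$$H(s,y)=\int_0^y s\max\{|s|,|z|\}^{\alpha-1}\,dz .$$

Its partial derivatives vanish at the origin. Elsewhere they are

$$H_y=s\max\{|s|,|y|\}^{\alpha-1},\qquad H_s=\begin{cases}\alpha y|s|^{\alpha-1},&|y|\le|s|,\\[1mm] \alpha^{-1}\big(|y|^\alpha-(1-\alpha^2)|s|^\alpha\big)\operatorname{sgn}y,&|y|\ge|s|.\end{cases}$$

Consider the four closed sectors bounded by the lines $|y|=|s|$. On each sector, each of these expressions is either a combination of $|s|^\alpha$ and $|y|^\alpha$, or is positively homogeneous of degree $\alpha$ and smooth away from the origin. The expressions agree on the common boundaries. Hence $H'$ is $\alpha$-Hölder. Moreover, with $s_+=\max\{s,0\}$,

$$H_y\le s_+^\alpha,\qquad\text{and}\qquad -H_s\ge\alpha|y|\max\{|s|,|y|\}^{\alpha-1}\ \text{ for } y\le0,\ (s,y)\ne0. \tag{3.7}$$

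Let $\kappa=(2^{-\beta}-1+\beta)/2>0$ and $\Gamma=1/(\alpha\kappa)$. Take $P=\mathbb R^2$ and

$$h(s,t)=t-s|s|^\beta,\qquad f(s,t)=\frac{s^2}2-\Gamma H(s,h(s,t)).$$

Then (A) holds with $\bar x=0$ and $\bar\lambda=0$. On the feasible set $f=s^2/2$, while $f(s,0)=s^2/2+\Gamma|s|^{1+\alpha+\beta}$ for $|s|\le1$. Thus (2.1) and (2.2) hold. Put

$$S=\{(s,t,\lambda):\ |\lambda-\Gamma[s]^\alpha|<\bar c|s|\}.$$

Consider a step from a point of $S$, with both primal points in $B(0,\varepsilon)$. By the symmetry $(x,\lambda)\mapsto(-x,-\lambda)$, we may assume that $a:=\tilde s>0$. On the feasible line of the subproblem, $h$ equals

$$y(s)=a^{1+\beta}+(1+\beta)a^\beta(s-a)-s|s|^\beta .$$

With the derivatives of $H$ evaluated at $(s,y(s))$, condition (1.3) becomes

$$F(s):=s-\Gamma H_s+y'(s)\big(\tilde\lambda+cy(s)-\Gamma H_y\big)=0,\qquad \lambda=\Gamma H_y-cy(s). \tag{3.8}$$

On $[-a,a]$ we have $0\le y'\le2a^\beta$. Furthermore,

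$$y(a)=0,\qquad y(a/2)=-\kappa a^{1+\beta},\qquad y(-a)=-2\beta a^{1+\beta}.$$

By (3.7) and the definition of $S$, on this interval

$$\tilde\lambda+cy-\Gamma H_y\ge\Gamma(a^\alpha-s_+^\alpha)-3\bar ca. \tag{3.9}$$

Let $\varepsilon$ be small. For $s\in[a/2,a]$, we get $F(s)\ge a/2-6\bar ca^{1+\beta}>0$. For $s\in[-a,a/2]$, the right-hand side of (3.9) is positive because $\alpha<1$, and $|y|\ge\kappa a^{1+\beta}$. Hence, by (3.7),

$$F(s)\ge s+a^{1+\beta}\max\{|s|,|y|\}^{\alpha-1}.$$

Every zero of $F$ in $[-a,a]$ therefore satisfies

$$|s|\max\{|s|,|y|\}^{1-\alpha}\ge a^{1+\beta}.$$

If $|y|\ge|s|$, this implies $(2a^{1+\beta})^{2-\alpha}\ge a^{1+\beta}$, which is false for small $a$. So such a zero has $|y|<|s|$ and $|s|\ge a^\nu$.

A zero with $a<|s|\le\varepsilon$ also has $|y|\le4|s|^{1+\beta}<|s|$. In both cases, $|s|\ge\min\{a,a^\nu\}$ and $H_y=[s]^\alpha$. By (3.8),

$$|\lambda-\Gamma[s]^\alpha|=c|y|<\bar c|s|,$$

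so the new point belongs to $S$. Now (3.6) follows by induction.

If $\alpha+\beta\le1$, then $\nu\le1$ and $|s_k|$ is nondecreasing. Otherwise, $|s_k|\ge|s_0|^{\nu^k}$. ∎

In the remaining case $\alpha=\beta=1$, the order $2$ is also exact. For $n=l=1$, $f=0$ and $h(x)=x+x^2$, the primal iteration is $x^{k+1}=(x^k)^2/(1+2x^k)$.

## 4 Noncritical solutions

We now accept arbitrary nearby stationary points of the subproblems, as in [6]. Objective values can no longer be compared, and we use the following substitute for semistability.

**Proposition 4.1** *Let (A) hold, and let $\bar\lambda$ be noncritical.*

*Then for all $x\in P$ close enough to $\bar x$ and all $w\in\ell'(x)+\operatorname{im}A^{\mathrm T}+N_P(x)$*

$$\|x-\bar x\|\le C\big(\|w\|+\omega(\|A(x-\bar x)\|)\big).$$

**Proof.** Let $P(b)=\{y\in P: Ay=b\}$. These polyhedra are nonempty by Lemma 5.1(a), and $N_{P(b)}(y)=\operatorname{im}A^{\mathrm T}+N_P(y)$ for $y\in P(b)$.

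Put $z=x+w-\ell'(x)$. Then $x$ is the projection of $z$ onto $P(Ax)$. Let $\hat x$ be the projection of $z$ onto $P(0)$. By Lemma 5.2, $\|x-\hat x\|=O(\|Ax\|)$. In particular, $\hat x$ is close to $0$. Since $z-\hat x\in N_{P(0)}(\hat x)$,

$$w+\ell'(\hat x)-\ell'(x)+x-\hat x\in\ell'(\hat x)+\operatorname{im}A^{\mathrm T}+N_P(\hat x).$$

Now (2.2) gives $\gamma\|\hat x\|\le\|w\|+C\omega(\|Ax\|)$, and the claim follows. ∎

**Theorem 4.1** *Let (A) hold, let $\bar\lambda$ be noncritical, let $\bar c\ge0$, and assume that*

$$\omega(t\sigma(t))=o(t)\quad\text{as } t\to0+. \tag{4.1}$$

*Then for any $\delta>0$ small enough, any starting point close enough to $(\bar x,\bar\lambda)$, and any $\{c_k\}\subset[0,\bar c]$, every localized LCL sequence converges to $(\bar x,\bar\lambda)$, and*

$$\rho_{k+1}\le C\omega(\rho_k\sigma(\rho_k))=o(\rho_k). \tag{4.2}$$

*If the quadratic growth condition (2.1) also holds, such a sequence exists. In the Hölder case, (4.1) means that $\alpha(1+\beta)>1$, and then $\rho_{k+1}=O\big(\rho_k^{\alpha(1+\beta)}\big)$.*

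**Proof.** Consider a step with $e\le\delta/3$ and $\|x-\tilde x\|\le\delta$, so that $R\le2\delta$. By (2.5),

$$w:=(A-\tilde A)^{\mathrm T}(\lambda-\bar\lambda)-q\in\ell'(x)+\operatorname{im}A^{\mathrm T}+N_P(x).$$

We have $\|A-\tilde A\|=O(\sigma(R))$, and $\|\lambda-\bar\lambda\|=O(\omega(R))$ by (2.3). By (2.6), $\|q\|=O(\sigma(R)\omega(R))$. Therefore $\|w\|=O(\sigma(R)\omega(R))$.

For $\sigma(R)\le1$, concavity gives

$$\sigma(R)\omega(R)\le\omega(R\sigma(R)). \tag{4.3}$$

Proposition 4.1 and (2.6) now yield

$$r\le C\omega(R\sigma(R)).$$

By (4.1), the right-hand side is at most $R/2$ for small $\delta$. Hence $r\le e$, so $R\le2e$ and $r=O(\omega(\pi))$.

By (2.4), $\rho(x,\lambda)=O(\omega(\pi))=o(e)$. In particular, $\rho(x,\lambda)\le e/2$ for small $\delta$. Convergence and (4.2) follow by induction.

Finally, (4.3) shows that (4.1) implies (3.1). Under (2.1), existence therefore follows from Theorem 3.1. ∎

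For Lipschitzian derivatives, SOSC implies both noncriticality and quadratic growth [6, Section 3]. In view of Remark 2.1, Theorem 4.1 thus contains [6, Theorem 3.3]. The multipliers of the bounds, which are part of the iterate there, do not enter the subproblem. By (2.5), their error after a step is also $O(e^2)$.

**Theorem 4.2** *Let $c\ge0$ and $c_k\equiv c$. Then the following assertions are valid.*

*(a) If (4.1) fails, there exists a problem satisfying (A), (2.1) and (2.2) for which every neighborhood of $(\bar x,\bar\lambda)$ contains an LCL sequence alternating between two distinct points.*

*(b) In the Hölder case with $\nu=\alpha(1+\beta)>1$, there exist a problem satisfying (A), (2.1) and (2.2), and an LCL sequence converging to $(\bar x,\bar\lambda)$, such that $\lambda^k=\bar\lambda$ and $\|x^{k+1}-\bar x\|\ge\frac12\|x^k-\bar x\|^\nu>0$ for all $k$.*

*In both cases, each $x^{k+1}$ is a strict local solution of its subproblem.*

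**Proof.** We use Example 2.1. In case (a), the numbers $a_j$ can be chosen so that $a_j=O(\omega(\tau_j))$, and we set $b_j=a_j$. In case (b), take $a_1$ small and $a_{j+1}=a_j^\nu$, and set $b_j=a_{j+1}=\tau_j^\alpha$. In both cases

$$\tau_j\le b_j=O(\omega(\tau_j)),\qquad b_{j+1}\le b_j/10 .$$

The discs of radius $\tau_j/2$ centered at $(b_j,\tau_j)$ are thus disjoint and lie in the open positive quadrant. Let $\chi:\mathbb R^2\to\mathbb R$ be smooth, supported in the unit disc, and equal to $1$ near the origin. By Lemma 5.3, the function

$$G(s,t)=\sum_j b_j(s-b_j)\,\chi\Big(\frac{2(s-b_j)}{\tau_j},\frac{2(t-\tau_j)}{\tau_j}\Big)$$

is admissible in Example 2.1.

Let $\tilde s=a_j$ and $\tilde\lambda=0$. Near $z=b_j$, the function (2.7) is

$$\Psi(z)=\frac{z^2}2-b_j(z-b_j)=\frac{(z-b_j)^2}2+\frac{b_j^2}2 .$$

So $b_j$ is a strict local minimizer. By (2.8), it gives $x=(-b_j,\tau_j,0)$ and $\lambda=0$. By symmetry, from $\tilde s=-a_j$ and $\tilde\lambda=0$ there is a step to $x=(b_j,0,\tau_j)$ and $\lambda=0$.

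In case (a), this produces a cycle between $(a_j,0,\tau_j)$ and $(-a_j,\tau_j,0)$ for each $j$.

In case (b), starting from $x^0=(a_1,0,0)$ and $\lambda^0=0$, we obtain a sequence with $a_{k+1}\le\|x^k\|\le\sqrt2\,a_{k+1}$. Since $\nu\le2$, the stated inequality follows. ∎

**Remark 4.1** Suppose that $\alpha(1+\beta)\le1<\alpha+\beta$, for example $\alpha=\beta=0.6$. Then Theorem 3.1 applies to the problem in Theorem 4.2(a). On this problem, minimizing sequences converge superlinearly, while sequences of strict local solutions of the subproblems can cycle arbitrarily close to the solution. By Theorem 4.1, this cannot happen under (A), (2.1) and (2.2) when the derivatives are Lipschitzian.

## 5 Appendix

The first lemma collects standard consequences of uniqueness of the multiplier; cf. [10, 15]. We keep the normalization of Section 2.

**Lemma 5.1** *Let (A) hold. Then there exists $\kappa>0$ such that the following assertions are valid for all matrices $\tilde A$ close enough to $A$.*

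*(a) For each $b\in\mathbb R^l$ there exists $\xi\in K$ with $\tilde A\xi=b$ and $\|\xi\|\le\kappa\|b\|$.*

*(b) If $\bar v+w-\tilde A^{\mathrm T}\eta\in N_P(x)$ for some $x\in P$, then $\|\eta\|\le\kappa\|w\|$.*

*(c) For each $x$ close enough to $0$ there exists $\xi\in K$ with $h(x+\xi)=0$ and $\|\xi\|\le\kappa\|h(x)\|$.*

**Proof.** We first show that $AK=\mathbb R^l$. Otherwise there exists $\eta\ne0$ with $-A^{\mathrm T}\eta\in K^\circ$. By polyhedrality, $K^\circ=P^\circ+\mathbb R\bar v$. Since $\bar v\in P^\circ$, it follows that $\bar v-tA^{\mathrm T}\eta\in P^\circ$ for small $t>0$. Then $\bar\lambda+t\eta$ is another multiplier, a contradiction.

Choose $\xi^{i,\pm}\in K$ mapped by $A$ to plus and minus the $i$th coordinate vector, and set

$$T(z)=\sum_i\big(\max\{z_i,0\}\xi^{i,+}+\max\{-z_i,0\}\xi^{i,-}\big).$$

Then $T(z)\in K$, $AT(z)=z$, $T(0)=0$, and $T$ is Lipschitzian with some constant $\kappa/2>0$.

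If $\|\tilde A-A\|\le1/\kappa$, the mapping $z\mapsto b-(\tilde A-A)T(z)$ is a $1/2$-contraction of $B(0,2\|b\|)$ into itself. Its fixed point $z$ gives (a), with $\xi=T(z)$.

Similarly, by continuity of $h'$, for $x$ near $0$ the mapping $z\mapsto z-h(x+T(z))$ is a $1/2$-contraction of $B(0,2\|h(x)\|)$ into itself. This gives (c).

For (b), take $\xi$ from (a) with $b=-\eta$. Since $N_P(x)\subset P^\circ$ and $\langle\bar v,\xi\rangle=0$, we have

$$0\ge\langle w,\xi\rangle+\|\eta\|^2\ge-\kappa\|w\|\|\eta\|+\|\eta\|^2 .\qquad∎$$

The next fact is known; see [16, 17]. We include the short argument.

**Lemma 5.2** *Let $P$ be a convex polyhedron with $AP=\mathbb R^l$. Then the projection of $z$ onto $\{x\in P: Ax=b\}$ is a Lipschitzian function of $(z,b)\in\mathbb R^n\times\mathbb R^l$.*

**Proof.** The graph of this function is given by $Ax=b$ and $z-x\in\operatorname{im}A^{\mathrm T}+N_P(x)$. It is a finite union of convex polyhedra, one for each face of $P$. Since the function is single-valued, each of them is the graph of an affine mapping over a convex polyhedron. These domains cover the whole space. Every segment therefore splits into finitely many subsegments, on each of which the function coincides with one of these finitely many affine mappings. ∎

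**Lemma 5.3** *Let $g:\mathbb R^m\to\mathbb R$ be smooth and compactly supported, let $z^j\in\mathbb R^m$, $r_j\to0+$, and $\varepsilon_j=O(\omega(r_j))$. Suppose that the functions $u_j(x)=r_j\varepsilon_j\,g((x-z^j)/r_j)$ have pairwise disjoint supports.*

*Then $u=\sum_ju_j$ is continuously differentiable, and $\|u'(x)-u'(y)\|\le C\omega(\|x-y\|)$ for all $x$, $y$. The same holds with $\sigma$ in place of $\omega$.*

**Proof.** The supports are disjoint, and $u_j$ and $u_j'$ tend to zero uniformly. Hence the series and its termwise derivative converge uniformly. With $C$ independent of $j$,

$$\|u_j'(x)-u_j'(y)\|\le C\omega(r_j)\min\{1,\|x-y\|/r_j\}\le C\omega(\|x-y\|).$$

For given $x$ and $y$, at most two of these differences are nonzero. ∎
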